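# Conditional Noise-Contrastive Estimation with an Imperfect Oracle: The Minimax Price of Jumping Between Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Noise-Contrastive Estimation (CNCE) learns an Energy-Based Model by comparing each data point with a point reached by a random jump. When jumps are drawn from the data density itself, its asymptotic variance is twice the Cramér–Rao bound. We determine what replaces this factor 2 when we only have a density $q$ such that the data density is at most $e^Hq$. We take the worst case over such data densities and over well-specified models, for jumps that do not depend on the energy being trained. The best factor is exactly $2e^H$. If the data may be augmented, and the model also represents the energy of the augmented points, the best factor drops to $(1+o(1))H^2/\lambda^2$ as $H\to\infty$, where $\lambda=\max_t t/\cosh t=0.6627\ldots$ Classifying among $K$ candidates gains at most a further factor of order $\log^2K$. A simple design with Gaussian noising and Gaussian jumps attains $H^2$ up to logarithms of $H$, of a smoothness scale and of the kurtosis of the Fisher score. It has no other dependence on the dimension or on the modes. For this design we also bound the error of the relative energies, and of a plain Markov chain sampler, in terms of the excess CNCE loss.

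## 1 Introduction

An Energy-Based Model (EBM) specifies a density up to an unknown constant, so it has to be learnt from energy differences. Differences between nearby points say very little about the relative energies of distant modes [Wenliang and Kanagawa, 2021, Koehler et al., 2023]. Yu et al. [2025] showed that Conditional Noise-Contrastive Estimation (CNCE) avoids this problem if its jumps are drawn from the data density $p_d$. Its asymptotic variance is then twice that of maximum likelihood, wherever the modes are.

This prescription needs an oracle for the density being learnt. Yu et al. [2025] substitute a Kernel Density Estimate (KDE) and leave open what the substitution costs. In high dimension, an approximation $q$ can miss the log density by many nats. We therefore ask how efficient CNCE can be when we only know that $p_d\le e^Hq$.

We answer this question in the minimax sense, for well-specified models and for jumps that do not depend on the energy being trained. Jumps between clean points cost exactly $2e^H$. Passing through augmented points, whose energy is also learnt, costs asymptotically $H^2/\lambda^2\approx2.28H^2$, and no augmentation does better (Theorem 1).

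We then show that ordinary Gaussian noising is optimal up to logarithmic factors, for Fisher scores of finite kurtosis (Theorem 3). This bound assumes no mixture structure and no isoperimetry. For any Gaussian-smoothed distribution of bounded support in $\mathbb R^d$, it gives a factor $d^2$, up to logarithms, with no preliminary density estimate (Corollary 5).

## 2 Background

We write $\sigma$ for the sigmoid, $N_d$ for the number of data points, and $I_F$ for the Fisher information of the clean data.

**Conditional Noise-Contrastive Estimation loss** CNCE [Ceylan and Gutmann, 2018] draws $x\sim p_d$ and $y\sim p_n(\cdot|x)$, and asks the model which point came first:

$$\mathcal L(\theta)=-2\,\mathbb E\log\sigma(F_\theta(x,y)),\qquad F_\theta(x,y)=\log\frac{p_\theta(x)p_n(y|x)}{p_\theta(y)p_n(x|y)}.\tag{1}$$

For a regular, well-specified model, the minimizer of the empirical loss has asymptotic covariance $C_1^{-1}C_2C_1^{-1}/N_d$ [Yu et al., 2025, Theorem 1]. At the true parameter,

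$$C_1=\mathbb E[\nabla_\theta F\nabla_\theta F^\top\sigma(F)\sigma(-F)],\qquad C_2=\mathbb E[\nabla_\theta F\nabla_\theta F^\top\sigma(-F)^2].\tag{2}$$

We call a model *regular* when this formula holds and $I_F$ is finite and invertible.

**Bridging data and noise** Rhodes et al. [2020] introduced intermediate distributions to estimate ratios between distant densities. Chehab et al. [2023] proved that annealing reduces the error of a normalizing constant from exponential to polynomial, in exponential families with exact samples along the path. Qin and Risteski [2024] analyzed an annealed Score Matching loss for Gaussian mixtures with a shared covariance. Their bound is polynomial in the dimension and in the diameter of the means. The diffusion loss is Fisher-efficient when the noisy scores are computed exactly from the clean model [Chewi et al., 2025], which is generally intractable for an EBM.

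The closest method to ours is that of Yu et al. [2026], who run CNCE jointly over points and noise levels. They prove consistency, extend Eq. 2, and choose the jumps empirically. They argue heuristically that distant modes become linked by chains of energy differences that stay in regions of high density. Theorem 3 makes this argument quantitative, for a different jump kernel. We know of no earlier lower bound for CNCE that covers all bridges.

**Estimation error and Markov chains** Koehler et al. [2023] and Qin and Risteski [2024] bound estimation errors through Dirichlet forms. We follow this approach. The chain relevant to CNCE uses the acceptance rule of Barker [1965]; see Olmin et al. [2024]. Our upper bounds use the method of paths [Sinclair and Jerrum, 1989, Diaconis and Stroock, 1991]. In related work on sampling, Chen et al. [2026] bound the spectral gap of an ideal diffusion-path chain for mixtures of Poincaré distributions.

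## 3 The price of jumping between modes

Let $q$ be a known density on $\mathcal X=\mathbb R^d$, for example a KDE built from held-out data. Let $\mathcal P_H$ be the set of densities $p_d\le e^Hq$.

**Designs** A *design* $D$ consists of a standard Borel space $\mathcal Z=\mathcal X\sqcup\mathcal W$ and two Markov kernels.

- The *augmentation* $A$ keeps a data point with a fixed positive probability, and otherwise sends it to a random point of $\mathcal W$.
- The *jump* $p_n$ is any kernel on $\mathcal Z$.

Both kernels may depend on $q$ and $H$, but not on $p_d$ or on the energy being trained. Noising on a grid of levels that includes the clean level is one example. A design *without augmentation* has $\mathcal Z=\mathcal X$.

We apply Eq. 1 to pairs $Z\sim\bar p:=p_dA$ and $Y\sim p_n(\cdot|Z)$, with one pair per data point. The model is an energy $E_{\theta,\phi}$ on $\mathcal Z$ whose restriction to $\mathcal X$ depends only on $\theta$. The parameter $\phi$ serves to fit the augmented points and may have any dimension. The model is *well-specified* if it contains $\bar p$.

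**The price of a design** Let $F^*$ be the true logit. For a function $f$ on $\mathcal Z$, define

$$J(f)=\mathbb E\big[(f(Z)-f(Y))^2\sigma(F^*)\sigma(-F^*)\big],\qquad \Gamma(D,p_d)=\sup_f\frac{\operatorname{Var}_{p_d}(f)}{J(f)}.\tag{3}$$

The supremum is over bounded $f$ with positive variance on the clean data. Write $\Sigma_\theta/N_d$ for the asymptotic covariance of $\hat\theta$. By Lemma 6, the *price* $\Gamma$ is the smallest constant such that

$$\Sigma_\theta\preceq\Gamma\,I_F^{-1}$$

for all well-specified models. The oracle noise of Yu et al. [2025, Corollary 2] has price 2.

**Theorem 1 (Minimax price of an imperfect oracle)** *Let $q$ be any density on $\mathbb R^d$, and let $\lambda=\max_{t>0}t/\cosh t$.*

*(i) Over designs without augmentation, for every $H\ge0$,*

$$\inf_D\sup_{p_d\in\mathcal P_H}\Gamma(D,p_d)=2e^H.\tag{4}$$

*The infimum is attained by $p_n(y|x)=q(y)$.*

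*(ii) Over all designs, as $H\to\infty$,*

$$\inf_D\sup_{p_d\in\mathcal P_H}\Gamma(D,p_d)=\frac{H^2}{\lambda^2}+O(H^{3/2}),\tag{5}$$

*with a universal implied constant. For $H\ge2$, every design has price at least*

$$\frac{(H-2\log H)^2}{\lambda^2+10/H}\tag{6}$$

*on some $p_d\in\mathcal P_H$ made of two disjoint components of equal weight, with $\theta$ their relative energy.*

The bound in Eq. 6 also holds for the worst-case expected price when the design is fitted to finitely many additional data points (Appendix B.2). The hard distributions then have many components.

To see where $H^2$ comes from, consider the log ratio between augmented data and augmented reference. It must climb by about $H$ on the way into a mode. Averaged over the unknown location of the mode, one pair carries at most $\lambda^2$ units of Fisher information about the slope of this climb. A jump that changes the log ratio by little is a weak measurement, and a jump that changes it by much is classified correctly at any slope. The slope therefore has standard deviation at least $1/(\lambda\sqrt{N_d})$, and the energy of the mode inherits this error multiplied by $H$.

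**Classification among more than two candidates** A *$K$-way design* augments the data as before. A fixed kernel then hides $Z$ at a position $I$ of a tuple $(Y_1,\dots,Y_K)$, and the model maximizes the conditional likelihood of $I$. Its price is defined by Eq. 3 with the corresponding information,

$$J(f)=\mathbb E\operatorname{Var}\big(f(Y_I)\mid Y_1,\dots,Y_K\big).$$

This covers ranking NCE [Ma and Collins, 2018] and classification among $K$ noise levels [Srivastava et al., 2023, OuYang et al., 2026].

**Proposition 2 (More candidates help only logarithmically)** *For $H\ge1$ and $K\ge2$, every $K$-way design has price at least $H^2/(2+\log K)^2$ on some $p_d\in\mathcal P_H$.*

A constant price thus needs exponentially many candidates in $H$.

## 4 Approaching the optimal price with Gaussian jumps

The design that attains Eq. 5 uses lists of about $e^H$ points. We now give one that is as cheap to simulate as diffusion training.

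Suppose that $q$ is the image of the standard Gaussian $\gamma$ under a known invertible map. A normalizing flow has such a map, and a Gaussian KDE has one through its conditional distribution functions [Rosenblatt, 1952]. We work in the Gaussian coordinates, so that $q=\gamma$, and write $h=p_d/q$. Let $P_\tau$ be the Ornstein–Uhlenbeck kernel,

$$x\mapsto e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,\xi,\qquad\xi\sim\gamma.$$

This is the preconditioned Crank–Nicolson proposal [Cotter et al., 2013]. A small $\tau$ gives a local jump, and $\tau=\infty$ gives a global jump drawn from $q$.

**Assumptions** Fix $H\ge1$, $t_0\in(0,1]$ and $\epsilon\in(0,1/e]$. For $X\sim p_d$ and $X'\sim P_{t_0}(X,\cdot)$, assume that

$$\mathbb P\big(h(X)>e^H\big)\le\epsilon,\qquad\mathbb P\big(h(X')<h(X)/2\big)\le\epsilon.\tag{7}$$

The first condition relaxes $p_d\in\mathcal P_H$. The second names a scale at which $h$ is stable. Every density satisfies both for large enough $H$ and small enough $t_0$ (Appendix B.6).

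**The Gaussian design** Set

$$k=\lceil\log(1/\epsilon)\rceil,\quad m=\lceil4Hk\rceil,\quad L=\lceil\log_2(m/t_0)\rceil,\quad M=mL+2.$$

Define the steps $\tau_0,\dots,\tau_{M-1}$ as follows: first $t_0$, then $m$ copies of $2^jt_0/m$ for each $j=0,\dots,L-1$, and finally $\infty$. The noise levels are $s_i=\tau_0+\dots+\tau_{i-1}$. The set $\mathcal T$ of distinct steps has at most $L+2$ elements.

Let $\mathcal Z=\mathbb R^d\times\{0,1\}$, where the flag 0 marks clean points.

1. *Augment.* With probability $1/3$ each, output $(x,0)$, or $(\xi,1)$ with $\xi\sim\gamma$, or $(x',1)$ with $x'\sim P_{s_i}(x,\cdot)$ and $i$ uniform on $\{1,\dots,M\}$.
2. *Jump.* Apply $P_\tau$ with $\tau$ uniform on $\mathcal T$, and draw a new flag uniformly.
3. *Classify.* Minimize $\mathcal L(E)=-2\,\mathbb E\log\sigma(E(Y)-E(Z))$.

Energies are measured relative to $\gamma$, so the noise ratio in Eq. 1 cancels. The energy sees the flag but not the noise level. Pooling noise levels in one energy goes back to Li et al. [2019], and mixing in a broad background to Zhang et al. [2022].

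**Theorem 3 (Price of the Gaussian design)** *Assume Eq. 7, and let*

$$\Lambda=264M^2(L+2)=O\Big(H^2\log^2\frac1\epsilon\,\log^3\frac{H}{\epsilon t_0}\Big).$$

*(i) For every $f$ on $\mathcal Z$ with values in an interval of length $b$,*

$$\max\{\operatorname{Var}_{p_d}(f),\operatorname{Var}_{\bar p}(f)\}\le\Lambda J(f)+5\epsilon b^2.\tag{8}$$

*(ii) Consider a regular, well-specified model in which every one-dimensional projection of the clean Fisher score has kurtosis at most $\kappa$. If $\epsilon\le1/(320\kappa)$, then*

$$\Sigma_\theta\preceq2\Lambda\,I_F^{-1}.\tag{9}$$

The exponent of $H$ cannot be improved under these assumptions. When $d\ge2H$, the hard instances of Theorem 1 can be chosen with $\kappa=1$ and $t_0=(\epsilon/2H)^2$ (Appendix B.2). On that family, Eq. 9 gives $O(H^2\log^3H)$, while every design pays order $H^2$.

Eq. 8 is a weak Poincaré inequality [Röckner and Wang, 2001]. It also controls energies that come from an arbitrary, possibly misspecified model. Let $E^*$ be the true energy, and define

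$$\mathcal R(E)=\mathcal L(E)-\mathcal L(E^*),\qquad \operatorname{Err}(E)=\inf_{b\in\mathbb R}\mathbb E_{p_d}\min\{(E(X,0)-E^*(X,0)-b)^2,1\}.$$

The offset $b$ is shared by all modes, so $\operatorname{Err}$ penalizes wrong relative energies.

**Corollary 4 (Relative energies and sampling)** *Assume Eq. 7 and $p_d>0$, and use the Gaussian design.*

*(i) Every measurable $E:\mathcal Z\to\mathbb R$ satisfies $\operatorname{Err}(E)\le16\Lambda\mathcal R(E)+20\epsilon$.*

*(ii) Let $\hat E$ minimize the empirical loss over a finite class $\mathcal F$ that contains $E^*$. With probability at least $1-\delta$,*

$$\operatorname{Err}(\hat E)\le\frac{64\Lambda\log(|\mathcal F|/\delta)}{N_d}+20\epsilon.$$

*(iii) Start a chain at $(\xi,1)$ with $\xi\sim\gamma$. At each step, stay with probability $1/2$; otherwise propose a jump $z\to y$ and accept it with probability $\sigma(E(z)-E(y))$. After $T=2\Lambda k$ steps, its law is within*

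$$\eta=4\sqrt\epsilon+\sqrt{T\mathcal R(E)}$$

*of $\bar p$ in total variation. Conditionally on flag 0, which has probability at least $1/3-\eta$, it is within $3\eta$ of $p_d$.*

Finally, a single Gaussian is a sufficient reference for all smoothed data of bounded support.

**Corollary 5 (No preliminary density estimate)** *Let $p_d=\mu*\mathcal N(0,s^2I)$, where $\mu$ is any distribution on the ball $\{\|x\|\le R\}$ of $\mathbb R^d$. Set $\rho=1+R^2/(ds^2)$ and $q=\mathcal N(0,\rho s^2I)$. Then Eq. 7 holds with $H=d\log(e\rho)$ and $t_0=\epsilon/(12d\rho)$. Hence Theorem 3 and Corollary 4 apply with*

$$\Lambda=O\Big(d^2\log^2(e\rho)\,\log^2\frac1\epsilon\,\log^3\frac{d\rho}\epsilon\Big).$$

## 5 Discussion

**CNCE for learning Energy-Based Models** In the worst case, each nat by which $q$ misses the data multiplies the variance of plain CNCE by $e$. Mixing in local jumps does not change this, by Theorem 1(i). With augmentation, the same error costs only a quadratic factor. A rough density model is then still useful, since halving $H$ divides the optimal price by about four.

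**Scope of the results** The bounds on the covariance and on empirical minimizers require the model to represent the energy of the augmented data, as in Energy-Based Diffusion Models. We do not analyze the optimization of the loss, and we report no experiments. The lower bounds are worst-case statements over distributions and models, and a structured model can do better. They do not cover jumps that follow the current energy, such as Contrastive Divergence or the self-score kernel of Yu et al. [2026]. It remains open whether a design of polynomial cost attains the constant $1/\lambda^2$.

## References

A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics*, 18, 1965.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

C. Ceylan and M. U. Gutmann. Conditional noise-contrastive estimation of unnormalised models. In *ICML*, 2018.

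O. Chehab, A. Hyvärinen, and A. Risteski. Provable benefits of annealing for estimating normalizing constants: Importance sampling, noise-contrastive estimation, and beyond. In *NeurIPS*, 2023.

H. Chen, S. Liu, and J. Yang. Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631, 2026.

S. Chewi, A. Kalavasis, A. Mehrotra, and O. Montasser. DDPM score matching is asymptotically efficient. In *ICLR Workshop on Deep Generative Model in Machine Learning*, 2025.

S. L. Cotter, G. O. Roberts, A. M. Stuart, and D. White. MCMC methods for functions: Modifying old algorithms to make them faster. *Statistical Science*, 28, 2013.

P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1, 1991.

R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Communications in Analysis and Geometry*, 1, 1993.

F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. In *ICLR*, 2023.

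F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.

Z. Li, Y. Chen, and F. T. Sommer. Learning energy-based models in high-dimensional spaces with multi-scale denoising score matching. arXiv:1910.07762, 2019.

Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. In *EMNLP*, 2018.

A. Olmin, J. Lindqvist, L. Svensson, and F. Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. In *AISTATS*, 2024.

R. OuYang, L. Grenioux, and J. M. Hernández-Lobato. A diffusive classification loss for learning energy-based generative models. arXiv:2601.21025, 2026.

Y. Qin and A. Risteski. Fit like you sample: Sample-efficient generalized score matching from fast mixing diffusions. In *COLT*, 2024.

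B. Rhodes, K. Xu, and M. U. Gutmann. Telescoping density-ratio estimation. In *NeurIPS*, 2020.

M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis*, 185, 2001.

M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 1952.

A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82, 1989.

A. Srivastava, S. Han, K. Xu, B. Rhodes, and M. U. Gutmann. Estimating the density ratio between distributions with high discrepancy using multinomial logistic regression. arXiv:2305.00869, 2023.

L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2021.

H. Yu, M. U. Gutmann, A. Klami, and O. Chehab. Conditional noise-contrastive estimation of energy-based models by jumping between modes. In *EurIPS Workshop on Principles of Generative Modeling*, 2025.

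H. Yu, R. OuYang, P. Kaushik, A. Klami, M. U. Gutmann, and O. Chehab. Learning energy-based models from stochastic interpolants using spatiotemporal differences. arXiv:2605.26850, 2026.

M. Zhang, O. Key, P. Hayes, D. Barber, B. Paige, and F.-X. Briol. Towards healing the blindness of score matching. In *NeurIPS Workshop on Score-Based Methods*, 2022.

# Appendix

Appendix A writes the information of CNCE as a Dirichlet form. Appendix B contains the proofs.

## A CNCE with augmented data

**The classification task** Let $a=\bar p\otimes p_n$ be the law of $(Z,Y)$, and let $a^\top$ be the law of $(Y,Z)$. The true logit is $F^*=\log(da/da^\top)$, with values in $[-\infty,\infty]$.

Put $\bar q=qA$, $a_0=\bar q\otimes p_n$ and $F_0=\log(da_0/da_0^\top)$. These depend only on $q$ and the design. Since $\bar p\ll\bar q$, a model can be written as $e^{-E}\bar q$, and its logit is $E(y)-E(z)+F_0(z,y)$. Changing the base measure only adds a known function to $E$.

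**Conductances** For $u,v\ge0$, let

$$\Phi(u,v)=\frac{uv}{u+v}=\min_{0\le s\le1}\{s^2u+(1-s)^2v\},$$

with $\Phi(0,0)=0$. The second expression shows that $\Phi$ is homogeneous and nondecreasing, that $\Phi(u,v)\le(u+v)/4$, and that

$$\Phi(u,v)+\Phi(u',v')\le\Phi(u+u',v+v')\le\Phi(u,v)+u'+v'.\tag{10}$$

By homogeneity, $\Phi$ applies to measures through their densities. We call the symmetric measure $c=\Phi(a,a^\top)$ the *conductance*. For a measure $\nu$ and positive functions $R',R''$,

$$a\ge\nu/R'\ \text{ and }\ a^\top\ge\nu/R''\quad\Longrightarrow\quad c\ge\nu/(R'+R'').\tag{11}$$

We have $\sigma(F^*)=da/d(a+a^\top)$. Therefore each of the measures $\sigma(F^*)\sigma(-F^*)\,a$ and $\sigma(-F^*)^2a$, added to its own transpose, equals $c$. It follows that

$$J(f)=\frac12\int(f(z)-f(y))^2\,dc=\mathbb E\big[(f(Z)-f(Y))^2\sigma(-F^*)^2\big].\tag{12}$$

## B Theoretical results

### B.1 Useful lemmas

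**Lemma 6 (The price is the worst loss of efficiency)** *For a regular, well-specified model and any vector $u$,*

$$u^\top\Sigma_\theta^{-1}u=\min_vJ\big(u^\top\nabla_\theta E+v^\top\nabla_\phi E\big).\tag{13}$$

*Moreover, $\Gamma$ is the smallest constant with $\Sigma_\theta\preceq\Gamma I_F^{-1}$ for all models, where a zero in Eq. 13 counts as infinite variance.*

*Proof.* By Eqs. 2 and 12, $C_1=C_2$ is the Gram matrix of $\nabla E$ for the quadratic form $J$. The joint covariance is its inverse, and Eq. 13 is the Schur complement formula.

On $\mathcal X$ we have $\nabla_\phi E=0$, and $I_F=\operatorname{Var}_{p_d}(\nabla_\theta E)$. The function in Eq. 13 thus has clean variance $u^\top I_Fu$. Clipping a function does not increase $J$, so the inequality $\operatorname{Var}_{p_d}(f)\le\Gamma J(f)$ extends to square-integrable $f$. Hence $\Sigma_\theta^{-1}\succeq I_F/\Gamma$.

Conversely, let $f$ be bounded and consider $E=E^*+\theta f1_{\mathcal X}+\phi f1_{\mathcal W}$, dropping $\phi$ if it does not affect the loss. Then $I_F=\operatorname{Var}_{p_d}(f)$ and $\Sigma_\theta^{-1}\le J(f)$. □

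Note that $t^2\sigma(t)\sigma(-t)=\big((t/2)/\cosh(t/2)\big)^2$. Its maximum is $\lambda^2$, attained at $t_*=2.399\ldots$

**Lemma 7 (Information in one comparison)** *For $u,v\ge0$ and $r,s>0$,*

$$\Phi(ur,vs)\log^2(r/s)\le\lambda^2(vr+us).$$

*Proof.* We may assume $uv>0$. Since $u^2+v^2\ge2uv$, we have $(ur+vs)(vr+us)\ge uv(r+s)^2$. Hence

$$\Phi(ur,vs)\le(vr+us)\frac{rs}{(r+s)^2}.$$

The last fraction is $\sigma(t)\sigma(-t)$ for $t=\log(r/s)$. □

**Lemma 8 (A smoothed density ratio varies little over one jump)** *Let $H,k\ge1$ and $1\le G\le1+e^H$. If $0<s<\infty$ and $1-e^{-2\tau}\le s/(2Hk)$, then, pointwise,*

$$P_\tau\big((P_sG)^{k+1}\big)\le e^{2k}(P_{s+\tau}G)^{k+1}.$$

*Proof.* We first prove a Gaussian form of the gradient estimate of Hamilton [1993]. Differentiating the kernel gives $\nabla\log P_sG(x)=w/\sqrt{e^{2s}-1}$. Here $w$ is the mean of the distribution that has density

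$$G\big(e^{-s}x+\sqrt{1-e^{-2s}}\,\xi\big)/P_sG(x)\le1+e^H$$

with respect to $\gamma(d\xi)$. Jensen's inequality for $e^{\langle w,\xi\rangle}$ under this distribution gives $e^{\|w\|^2}\le(1+e^H)e^{\|w\|^2/2}$. So $\|w\|^2\le4H$, and $\|\nabla\log P_sG\|^2\le2H/s$.

It follows that $\varphi(\xi)=\log P_sG(e^{-\tau}y+\sqrt{1-e^{-2\tau}}\,\xi)$ is $k^{-1/2}$-Lipschitz. A $\beta$-Lipschitz function of a standard Gaussian satisfies $\mathbb Ee^{t\varphi}\le e^{t\mathbb E\varphi+t^2\beta^2/2}$ [Boucheron et al., 2013, Theorem 5.5]. Take $t=k+1$, and use $(k+1)^2/(2k)\le2k$ and $\mathbb E\varphi\le\log P_{s+\tau}G(y)$. □

**Lemma 9 (Hellinger distance between logits)** *Let $e(s)=(\sqrt{\sigma(s)},\sqrt{\sigma(-s)})$. For all real $s$ and $\Delta$,*

$$\|e(s+\Delta)-e(s)\|^2\ge\tfrac18\sigma(s)\sigma(-s)\min\{\Delta^2,1\}.$$

*Proof.* The point $e(s)$ moves along a quarter of the unit circle at speed $\frac12\sqrt{v(s)}$, where $v(s)=\sigma(s)\sigma(-s)$. Since $|(\log v)'|\le1$, the arc has length at least

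$$\sqrt{v(s)}\,(1-e^{-|\Delta|/2})\ge\sqrt{v(s)}\,(1-e^{-1/2})\min\{|\Delta|,1\}.$$

The chord is at least $2\sqrt2/\pi$ times the arc, and $8(1-e^{-1/2})^2/\pi^2>1/8$. □

### B.2 Proof of Theorem 1

**Without augmentation** Write $h=p_d/q$ and take $p_n=q$. Then

$$c=\Phi(h(z),h(y))\,q\otimes q\ge\frac{p_d\otimes p_d}{2e^H},$$

so $J(f)\ge\operatorname{Var}_{p_d}(f)/(2e^H)$.

Conversely, fix any $p_n$ and an even integer $n$. Split $\mathcal X$ into $N=\lfloor ne^H\rfloor$ cells of equal $q$-mass. Choose, uniformly at random, disjoint unions $S_+$ and $S_-$ of $n/2$ cells each. Set

$$h=(N/n)1_{S_+\cup S_-},\qquad f=1_{S_+}-1_{S_-}.$$

Then $p_d\in\mathcal P_H$ and $\operatorname{Var}_{p_d}(f)=1$.

The conductance is $N/n$ times the restriction of $\Phi(a_0,a_0^\top)$ to $(S_+\cup S_-)^2$. The measure $\Phi(a_0,a_0^\top)$ has mass at most $1/2$. Two given points fall in opposite sets with probability at most $n^2/(2N(N-1))$. Therefore

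$$\mathbb EJ(f)\le\frac12\cdot4\cdot\frac Nn\cdot\frac{n^2}{2N(N-1)}\cdot\frac12=\frac n{2(N-1)}.$$

Some choice of $S_\pm$ has price at least $2(N-1)/n$. Letting $n\to\infty$ proves Eq. 4.

**Lower bound for all designs** Fix a design, $H\ge2$, and an integer $N\in[e^H/2,e^H]$. Split $\mathcal X$ into cells $S_1,\dots,S_{2N}$ of equal $q$-mass. Put

$$h_i=2N1_{S_i},\qquad r_i=\frac{d((h_iq)A)}{d\bar q}.$$

Choose nonnegative versions such that $\sum_ir_i=2N$ everywhere and $r_i=h_i$ on $\mathcal X$.

Draw $i$ uniformly from $\{1,\dots,N\}$ and, independently, $j$ from $\{N+1,\dots,2N\}$. Then $\mathbb Er_i+\mathbb Er_j=2$ pointwise. With $\psi(r)=\max\{0,\log(r/H^2)\}$, set

$$p_d=\tfrac12(h_i+h_j)q\in\mathcal P_H,\qquad f=\psi(r_i)-\psi(r_j).$$

On the clean data, $f$ takes the values $\pm\ell$ with equal probability, where $\ell=\psi(2N)\in[H-2\log H,H]$. So $\operatorname{Var}_{p_d}(f)=\ell^2$.

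Let $\mu=a_0+a_0^\top$, which has mass 2. Write $a_0=u\mu$ and $a_0^\top=v\mu$, so that $u+v=1$. For a fixed pair $(z,y)$, define

$$\Delta_i=\psi(r_i(z))-\psi(r_i(y)),\qquad w_i=ur_i(z)+vr_i(y),$$

$$c_i=\Phi\big(ur_i(z),vr_i(y)\big),\qquad c_{ij}=\Phi\big(u(r_i+r_j)(z),\,v(r_i+r_j)(y)\big).$$

Then $J(f)=\frac14\int c_{ij}(\Delta_i-\Delta_j)^2d\mu$. By Eq. 10, $c_{ij}$ is at most each of $c_i+w_j$, $c_j+w_i$ and $w_i+w_j$. Hence

$$c_{ij}(\Delta_i-\Delta_j)^2\le\big(c_i\Delta_i^2+c_j\Delta_j^2\big)+\big(w_j\Delta_i^2+w_i\Delta_j^2\big)+2(w_i+w_j)|\Delta_i\Delta_j|.\tag{14}$$

We average the three terms over $i$ and $j$.

- If $c_i>0$, then $|\Delta_i|\le|\log(r_i(z)/r_i(y))|$. Lemma 7 gives $c_i\Delta_i^2\le\lambda^2(vr_i(z)+ur_i(y))$, and likewise for $j$. The first term has mean at most $2\lambda^2$.
- Both $\psi(r)$ and $\psi(r)^2$ are at most $r/H^2$. So $\mathbb E|\Delta_i|$ and $\mathbb E\Delta_i^2$ are at most $4/H^2$, and likewise for $j$. Also $\mathbb Ew_i+\mathbb Ew_j=2$. By independence, the second term has mean at most $8/H^2$.
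- Since $|\Delta_i|\le H$, we have $\mathbb E[w_i|\Delta_i\Delta_j|]\le H\,\mathbb Ew_i\,\mathbb E|\Delta_j|$, and symmetrically for $w_j$. The third term has mean at most $16/H$.

Thus $\mathbb EJ(f)\le\lambda^2+10/H$, and some pair $(i,j)$ gives Eq. 6. This bound is $H^2/\lambda^2-O(H\log H)$.

**A design that attains the constant** Let $H\ge9$, and set

$$n=\lceil e^H\rceil,\quad M=\lceil(\log n)/t_*\rceil,\quad\eta=H^{-1/2},\quad w=\frac{1-2\eta}{M+1}.$$

Let $W$ be the walk on the labels $\{0,\dots,M\}$ that moves down with probability $\sigma(t_*)$ and up with probability $\sigma(-t_*)$. It stays in place when a move would leave the range. It is reversible for $\pi(j)\propto e^{-jt_*}$, and we have $\pi(0)\ge1/2$ and $\pi(M)\le1/n$.

The space $\mathcal W$ consists of a root $*$ and of lists $z=((x_1,g_1),\dots,(x_n,g_n))$ of labelled points. Let $Q=(q\otimes\pi)^{\otimes n}$. To *plant $x$ at label $j$*, draw a list from $Q$ and replace a uniformly chosen entry by $(x,j)$.

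The augmentation keeps $x$ with probability $\eta$, outputs $*$ with probability $\eta$, and plants $x$ at each label with probability $w$. The jumps are as follows.

- From a clean point, plant it at label $M$.
- From $*$, draw a list from $Q$.
- From a list, with probability $1-2\eta$, move all labels independently by $W$. With probability $\eta$, go to $*$. With probability $\eta$, go to the clean point of a uniformly chosen entry with label $M$, and stay if there is none.

Consider the random path

$$X\to Z_M\to Z_{M-1}\to\dots\to Z_0\to *.$$

Here $X\sim p_d$, and $Z_M$ plants $X$ at label $M$. Between consecutive lists, the planted label decreases by one and the other labels move by $W$. Thus $Z_j$ has the law of $X$ planted at $j$. For each step $e$, with law $\nu_e$, we find a resistance $R_e$ such that

$$c\ge\sum_e\big(\nu_e/R_e+(\nu_e/R_e)^\top\big).\tag{15}$$

The three kinds of step occupy disjoint parts of $\mathcal Z^2$, so we treat them separately.

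*Between lists.* The measure $\omega=Q\otimes W^{\otimes n}$ is symmetric. On lists, $\bar p$ has density $\frac wn\sum_ih(x_i)/\pi(g_i)$ with respect to $Q$. Write $g_i'$ for the labels after the jump. Superadditivity in Eq. 10 gives

$$c\ge(1-2\eta)\frac wn\sum_i\frac{h(x_i)}{\pi(g_i)+\pi(g_i')}\;\omega.$$

The step $Z_{j+1}\to Z_j$ has law

$$\frac1n\sum_i\frac{h(x_i)\,1\{g_i=j+1,\ g_i'=j\}}{\pi(j+1)\,\sigma(t_*)}\;\omega.$$

Split the lower bound on $c$ according to the value of $(g_i,g_i')$, and use $\pi(j+1)/(\pi(j)+\pi(j+1))=\sigma(-t_*)$. This accounts for all $M$ steps and their transposes, each with

$$R_e=\frac1{(1-2\eta)w\,\sigma(t_*)\sigma(-t_*)}=\frac{t_*^2}{(1-2\eta)w\lambda^2}.$$

*First step.* Let $n_M(z)$ count the entries with label $M$. We have $a\ge\eta\nu_e$. Given $Z_M=z$, the law of $X$ is at most $n_M(z)$ times the uniform law on those entries. So $a^\top\ge w\eta\,\nu_e/n_M$. By Eq. 11 we may take $R_e=1/\eta+n_M/(w\eta)$. Moreover,

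$$\mathbb E[n_M(Z_M)\mid X]\le1+n\pi(M)\le2.$$

*Last step.* The list $Z_0$ has density $\ell_0=\frac1n\sum_ih(x_i)1\{g_i=0\}/\pi(0)$ with respect to $Q$. So $a\ge w\eta\,\nu_e$ and $a^\top\ge\eta\nu_e/\ell_0$. We may take $R_e=1/(w\eta)+\ell_0/\eta$. Moreover,

$$\mathbb E[\ell_0(Z_0)\mid X]\le\frac{e^H}{n\pi(0)}+1\le3.$$

Let $\Delta_e$ be the increment of $f$ along step $e$. Conditionally on $X$, the Cauchy–Schwarz inequality gives

$$(f(X)-f(*))^2\le\mathbb E\Big[\sum_eR_e\,\Big|\,X\Big]\;\mathbb E\Big[\sum_e\Delta_e^2/R_e\,\Big|\,X\Big].$$

By Eqs. 12 and 15, the second factor has expectation at most $J(f)$. Therefore, for every $p_d\in\mathcal P_H$,

$$\Gamma\le\frac{M(M+1)t_*^2}{(1-2\eta)^2\lambda^2}+\frac4\eta+\frac3{w\eta}=\frac{H^2}{\lambda^2}+O(H^{3/2}).$$

This completes the proof. □

**Choice of the hard instances** Let $q=\gamma$ and $d\ge2H$. Take $2N=2^r$, so that $r\le2H$, and let the cells be the orthants of the first $r$ coordinates. Under $P_{t_0}$, each sign flips with probability $\arccos(e^{-t_0})/\pi\le\sqrt{t_0}$. So Eq. 7 holds with $t_0=(\epsilon/2H)^2$. The clean score is $\pm\ell$, which has kurtosis 1.

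The lower bounds also hold, as suprema, over positive densities. Mixing a small multiple of $q$ into $p_d$ changes $\operatorname{Var}_{p_d}(f)$ and $J(f)$ arbitrarily little, by Eq. 10 and the boundedness of $f$.

**Designs fitted to data** Suppose the design is a measurable function of $n_0$ additional data points. Split $\mathcal X$ into $B$ blocks of equal $q$-mass, and repeat the two-cell construction independently in each block. Let $h_i$ equal $2N$ on the union of the first chosen cells, and $h_j$ likewise on the second.

Condition on the additional points and on the chosen cells in the blocks they hit. The other choices remain independent and uniform. Replace $q$ in the definition of $\bar q$ by $(1+N1_{\text{hit blocks}})q$, which has mass at most $1+n_0N/B$. Then $r_i$ and $r_j$ are independent, are bounded by $2N$, and satisfy $\mathbb Er_i+\mathbb Er_j\le2$. These are the only properties used to average Eq. 14. Hence

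$$\mathbb EJ(f)\le(1+n_0N/B)(\lambda^2+10/H),\qquad\operatorname{Var}_{p_d}(f)\ge(1-n_0/B)\ell^2.$$

Jensen's inequality and $B\to\infty$ show that $\sup_{p_d\in\mathcal P_H}\mathbb E\,\Gamma$ is at least the bound in Eq. 6.

### B.3 Proof of Proposition 2

Split $\mathcal X$ into $N=\lfloor2e^H\rfloor-1$ cells $S_i$ of equal $q$-mass. Put $h_i=N1_{S_i}$ and define $r_i$ as above, now with $\sum_ir_i=N$. For a uniform index $i$, let

$$p_d=\tfrac12(1+h_i)q\in\mathcal P_H,\qquad r=\tfrac12(1+r_i),\qquad f=\log r.$$

Then $\bar p=r\bar q$, and $\mathbb Er=1$ pointwise. For $H\ge1$ we have $N\ge e^H$ and $\log(N+1)\ge H+0.4$. Therefore

$$\operatorname{Var}_{p_d}(f)=\tfrac14(1-N^{-2})\log^2(N+1)\ge H^2/4.$$

When $Z\sim\bar q$, let $\mu$ be the law of the tuple and let $u_l$ be the conditional probability of $I=l$. Under $\bar p$, the joint law of $I$ and the tuple is $u_l\,r(y_l)\,\mu$.

Put $V=\sum_lr(Y_l)/r(Y_I)\ge1$. Averaging also over $i$,

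$$\mathbb EV=\int\sum_l\mathbb Er(y_l)\,d\mu=K.$$

A conditional variance is at most the mean squared distance to any function of the tuple. Choose the function $\log\big(\sum_lr(Y_l)/\sqrt K\big)$. This gives $\mathbb EJ(f)\le\mathbb E\log^2(V/\sqrt K)$. Since $V\ge1$,

$$|\log(V/\sqrt K)|\le\tfrac12\log K+\max\{0,\log(V/K)\}\le\tfrac12\log K+\sqrt{V/K}.$$

By Minkowski's inequality, $\mathbb EJ(f)\le(1+\frac12\log K)^2$. Some $i$ therefore has price at least $H^2/(2+\log K)^2$. □

### B.4 Proof of Theorem 3

**The noising path** Put

$$g=\min\{h,e^H\},\qquad g_i=P_{s_i}g,\qquad G_i=1+g_i.$$

Let $\omega_\tau(dx,dy)=\gamma(dx)P_\tau(x,dy)$, which is symmetric.

Draw $X_0\sim p_d$ and $X_{i+1}\sim P_{\tau_i}(X_i,\cdot)$. Set $Z_0=(X_0,0)$, and $Z_i=(X_i,1)$ for $i\ge1$. The last point $X_M$ has law $\gamma$ and is independent of the others.

Let $\mathbb P_g$ be the path measure started from $g\gamma$ instead of $h\gamma$. It is dominated by the true path law, and it misses mass at most $\epsilon$ by Eq. 7. Under $\mathbb P_g$, the pair $(X_i,X_{i+1})$ has law $g_i(x)\,\omega_{\tau_i}(dx,dy)$. Define

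$$\Delta_i=f(Z_i)-f(Z_{i+1}),\qquad\varrho_i=g_i(X_i)/G_{i+1}(X_{i+1}).$$

**Conductance along the path** With respect to $\gamma$ on each flag, $\bar p$ has density

$$\bar h(x,0)=\frac{h(x)}3,\qquad\bar h(x,1)=\frac13+\frac1{3M}\sum_{i=1}^MP_{s_i}h(x)\ge\frac1{3M}\sum_{i=1}^MG_i(x).$$

Between flags $e$ and $e'$, the conductance is

$$\frac1{2|\mathcal T|}\sum_{\tau\in\mathcal T}\Phi\big(\bar h(x,e),\bar h(y,e')\big)\,\omega_\tau(dx,dy).$$

For each $\tau\in\mathcal T$, superadditivity gives

$$\Phi\big(\bar h(x,1),\bar h(y,1)\big)\ge\frac1{3M}\sum_{i\ge1:\ \tau_i=\tau}\Phi\big(g_i(x),G_{i+1}(y)\big).$$

Similarly, $\Phi(\bar h(x,0),\bar h(y,1))\ge\Phi(g_0(x),G_1(y))/(3M)$. Since $\Phi(u,v)=u/(1+u/v)$, Eq. 12 yields

$$J(f)\ge\frac1{12M(L+2)}\,\mathbb E_g\sum_{i=0}^{M-1}\frac{\Delta_i^2}{1+\varrho_i}.\tag{16}$$

**The first step** If $g(X_1)<g(X_0)/2$, then also $h(X_1)<h(X_0)/2$. This event therefore has $\mathbb P_g$-mass at most $\epsilon$.

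Let $U=\{g_1<g/4\}$. By Markov's inequality, a path started in $U$ has $g(X_1)<g(X_0)/2$ with probability at least $1/2$. So $\int_Ug\,d\gamma\le2\epsilon$, and

$$\mathbb P_g(X_1\in U)=\int_Ug_1\,d\gamma\le\epsilon/2.$$

Outside these two events, $g_1(X_1)\ge g(X_1)/4\ge g(X_0)/8$. Hence $\mathbb P_g(\varrho_0>8)\le3\epsilon/2$.

**The other steps** For $1\le i\le M-2$ we have $\tau_i\le s_i/m$. Also $s_{M-1}=2^Lt_0\ge m$. So for all $1\le i\le M-1$,

$$1-e^{-2\tau_i}\le2s_i/m\le s_i/(2Hk).$$

Apply Lemma 8 with $G=1+g$, and use the symmetry of $\omega_{\tau_i}$:

$$\mathbb E_g\varrho_i^k\le\int\frac{P_{\tau_i}(G_i^{k+1})}{G_{i+1}^k}\,d\gamma\le e^{2k}\int G_{i+1}\,d\gamma\le2e^{2k}.$$

By convexity, the average of $\varrho_1,\dots,\varrho_{M-1}$ satisfies the same moment bound. It therefore exceeds $e^3$ on a set of $\mathbb P_g$-mass at most $2e^{-k}\le2\epsilon$.

**Proof of (i)** Outside a set of $\mathbb P_g$-mass $7\epsilon/2$, we have $\sum_i(1+\varrho_i)\le22M$. There, for every $l<M$, the Cauchy–Schwarz inequality gives

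$$(f(Z_l)-f(Z_M))^2\le22M\sum_i\frac{\Delta_i^2}{1+\varrho_i}.$$

On the exceptional set, and on the mass missed by $\mathbb P_g$, the left side is at most $b^2$. Together with Eq. 16, this gives

$$\mathbb E(f(Z_l)-f(Z_M))^2\le\Lambda J(f)+5\epsilon b^2.\tag{17}$$

The same bound holds with $Z_l$ replaced by an independent copy of $Z_M$. Indeed, $\bar h(\cdot,1)\ge1/3$, so the jumps with $\tau=\infty$ bound that expectation by $24(L+2)J(f)$.

Both $p_d$ and $\bar p$ are mixtures of the laws just considered. For any $Z$ independent of $Z_M$, we have $\operatorname{Var}f(Z)\le\mathbb E(f(Z)-f(Z_M))^2$. This proves Eq. 8.

**Proof of (ii)** Let $f$ be the function in Eq. 13, shifted and scaled to have mean 0 and variance 1 under $p_d$. Then $\mathbb E_{p_d}f^4\le\kappa$.

Clip $f$ to $[-\sqrt\kappa,\sqrt\kappa]$ on all of $\mathcal Z$, and call the result $\tilde f$. Since $|f-\tilde f|\le f^2/(4\sqrt\kappa)$, we have $\|f-\tilde f\|_{L^2(p_d)}\le1/4$. Eq. 8 then gives

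$$\frac9{16}\le\operatorname{Var}_{p_d}(\tilde f)\le\Lambda J(f)+20\epsilon\kappa\le\Lambda J(f)+\frac1{16}.$$

So $J(f)\ge1/(2\Lambda)$, and Eq. 13 gives Eq. 9. □

### B.5 Proof of Corollary 4

Let $F(z,y)=E(y)-E(z)$. Given the unordered pair $\{z,y\}$, the order $(z,y)$ has probability $\sigma(F^*(z,y))$. Consequently,

$$\mathcal R(E)=2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\sigma(F^*))\,\|\,\mathrm{Ber}(\sigma(F))\big).\tag{18}$$

With $e(\cdot)$ as in Lemma 9, let $\mathcal D(E)=\mathbb E\|e(F)-e(F^*)\|^2$. The squared Hellinger distance is at most the KL divergence, so $\mathcal D(E)\le\mathcal R(E)/2$.

**Proof of (i)** Let $b$ be a median of $E-E^*$ under $p_d$, and set $f_\pm=\min\{(E-E^*-b)_\pm,1\}$. Each $f_\pm$ vanishes with $p_d$-probability at least $1/2$. So $\mathbb E_{p_d}f_\pm^2\le2\operatorname{Var}_{p_d}(f_\pm)$.

The increments of $f_\pm$ are at most $\min\{|F-F^*|,1\}$ in absolute value. Lemma 9 therefore gives $J(f_\pm)\le8\mathcal D(E)$. Applying Eq. 8 to both functions,

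$$\operatorname{Err}(E)\le32\Lambda\mathcal D(E)+20\epsilon.\tag{19}$$

This proves (i).

**Proof of (ii)** We use the standard Hellinger argument for maximum likelihood. Conditioning on the unordered pair gives

$$\mathbb E\sqrt{\sigma(F)/\sigma(F^*)}=1-\mathcal D(E)/2.$$

By Markov's inequality, the empirical loss of $E$ is at most that of $E^*$ with probability at most $e^{-N_d\mathcal D(E)/2}$. A union bound gives $\mathcal D(\hat E)\le2\log(|\mathcal F|/\delta)/N_d$ with probability at least $1-\delta$. Now apply Eq. 19.

**Proof of (iii)** First run the chain with $E^*$. Its kernel $P$ is reversible for $\bar p$, is positive semidefinite, and has Dirichlet form $J/2$. Its density $f_t$ with respect to $\bar p$ lies in $[0,3]$ at time 0, hence at all times.

Let $V_t=\operatorname{Var}_{\bar p}(f_t)$, so that $V_0\le2$. Since $P^2\preceq P$, Eq. 8 gives

$$V_{t+1}\le V_t-\frac{J(f_t)}2\le V_t-\frac{V_t-45\epsilon}{2\Lambda}.$$

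Thus $V_T\le45\epsilon+2e^{-k}\le47\epsilon$. The distance to $\bar p$ in total variation is at most $\frac12\sqrt{47\epsilon}\le4\sqrt\epsilon$.

We compare the two chains on path space, as Koehler et al. [2024] do for pseudolikelihood. They differ only in their acceptance probabilities. By the chain rule, Eq. 18 and $f_t\le3$, the KL divergence of the true chain from the learnt chain is at most $3T\mathcal R(E)/4$. Pinsker's inequality gives the bound $\eta$.

Finally, conditioning two laws on an event divides their total variation distance by at most the larger of the two probabilities of that event. Under $\bar p$, flag 0 has probability $1/3$ and conditional law $p_d$. □

### B.6 Proof of Corollary 5

For $\|x_0\|\le R$, maximizing a quadratic gives

$$\sup_x\frac{\mathcal N(x|x_0,s^2I)}{\mathcal N(x|0,\rho s^2I)}=\rho^{d/2}\exp\frac{\|x_0\|^2}{2(\rho-1)s^2}\le(e\rho)^{d/2}.$$

Averaging over $x_0\sim\mu$ proves the first condition of Eq. 7.

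For the second condition, rescale so that $q=\gamma$. If $h(y)<h(x)/2$, then $h(x)\le12\big(\sqrt{h(x)}-\sqrt{h(y)}\big)^2$. By the symmetry of $\omega_t$,

$$\mathbb P\big(h(X')<h(X)/2\big)\le12\,\big\langle\sqrt h,(I-P_t)\sqrt h\big\rangle_\gamma\le3t\,\mathbb E_{p_d}\|\nabla\log h\|^2.$$

The last step uses the spectral theorem and $1-e^{-u}\le u$. The middle term tends to 0 as $t\to0$ for every density, which justifies the remark after Eq. 7.

In the rescaled coordinates, $\nabla\log h(x)=\nabla\log p_d(x)+x$. Convolution does not increase the Fisher information of a location family, so $\mathbb E\|\nabla\log p_d\|^2\le d\rho$. Also $\mathbb E\|X\|^2\le d$. Hence $\mathbb E\|\nabla\log h\|^2\le4d\rho$, and $t_0=\epsilon/(12d\rho)$ suffices. □
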